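\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\sysname}{FairRepay}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SAR}{\operatorname{FairSAR}}
\newcommand{\Vio}{\operatorname{Vio}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret and Fairness Violation for\\ Online Meta-Learning in Changing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
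A fairness-aware online meta-learner should be accurate and fair on every window of tasks, although it sees the loss and the fairness constraints of a task only after choosing its parameters. For strongly convex losses and constraints, Zhao et al.\ (2024) state a regret bound of $\mathcal{O}(\sqrt{\tau\log T})$ and a violation bound of $\mathcal{O}((\tau T\log T)^{1/4})$ on windows of length $\tau$ within $T$ rounds. We improve both bounds and determine the optimal dimension-free rates. Let $\Delta$ be the diameter of the unknown fair domain and let $\rho=\max\{\Delta/2,\tau^{-1/2}\}$. One deterministic first-order algorithm, which knows none of $T$, $\tau$ and $\Delta$, has regret $\mathcal{O}(\min\{\tau,\log T\}+\rho^{-1}\log(2\rho^2\tau))$ and violation $\mathcal{O}(\log(2/\rho))$ on all windows. For every fair domain this is at most $\mathcal{O}(\sqrt\tau+\log T)$ regret and $\mathcal{O}(\log 2\tau)$ violation. For a fair domain of constant diameter it is $\mathcal{O}(\log T)$ regret and $\mathcal{O}(1)$ violation. We prove matching lower bounds for all window lengths up to order $T/\log T$.
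\end{abstract}

\noindent\textbf{Keywords:} fairness, online meta-learning, strongly adaptive regret, long-term constraints

\section{Introduction}
\label{sec:intro}

A model that screens loan applications is retrained as new batches arrive, and the population of applicants changes while this happens. A good average over several years can hide a quarter in which the model was inaccurate or treated a protected group unfairly. Guarantees on accuracy and fairness should therefore hold on every window of time.

Zhao, Mi, Wu, Jiang, Khan and Chen \cite{zhao22,zhao24} formalize this requirement through FairSAR, a strongly adaptive regret with long-term fairness constraints. The main theorem of \cite{zhao24} concerns strongly convex losses and constraints. It states that their algorithm FairSAOML has regret $\mathcal{O}(\sqrt{\tau\log T})$ and cumulative violation $\mathcal{O}((\tau T\log T)^{1/4})$ on every window of length $\tau$. Two questions remain. First, the violation bound grows polynomially with the lifetime $T$ of the system. Must it depend on $T$ at all? Second, without constraints, strong convexity gives $\mathcal{O}(\log T)$ regret on every window \cite{hs07,zyjz18}. Does this rate survive when the constraints are revealed together with the tasks?

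We answer both questions. The violation need not depend on $T$. Logarithmic regret survives when the fair domain has constant diameter and fails when the domain is small, and we find the rate throughout the transition. Our algorithm, \sysname{}, records its violation as a debt. When the debt reaches a constant, it suspends learning and tries to repay. Each repayment is financed by the loss that the learner saved while running up the debt. A failed repayment proves that the fair domain lies in a ball half as wide as the current one, so failures are rare.

Our contributions are as follows.
\begin{itemize}
\item We reduce the violation to $\mathcal{O}(\log 2\tau)$ for every fair domain, and to $\mathcal{O}(1)$ for a domain of constant diameter. No Slater condition is assumed and no fair parameter is known to the learner.
\item With the same algorithm, we reduce the regret to $\mathcal{O}(\sqrt\tau+\min\{\tau,\log T\})$ for every fair domain, and to $\mathcal{O}(\log T)$ for a domain of constant diameter. A version with $\mathcal{O}(\log T)$ experts keeps the first of these regret bounds and both violation bounds.
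\item We show that every term of our bounds is necessary in high dimension. In particular, despite strong convexity, a learner whose total violation is at most $T/(100\tau)$ has worst-case regret $\Omega(\sqrt\tau)$ on windows of length $\tau$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the protocol. Section~\ref{sec:method} describes the algorithm. Sections~\ref{sec:analysis} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

\textbf{Changing environments in online learning.} Adaptive regret is due to Hazan and Seshadhri \cite{hs07}, and its length-dependent form to Daniely et al.\ \cite{dgs15}. Convex losses admit regret $\mathcal{O}(\sqrt{\tau\log T})$ \cite{jun17}. Strongly convex losses admit $\mathcal{O}(\log T)$ with polynomially many experts and $\mathcal{O}(\log T\log 2\tau)$ with $\mathcal{O}(\log T)$ experts \cite{hs07,zyjz18}. These methods project onto a feasible set that is given in advance.

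\textbf{Long-term constraints.} Mahdavi et al.\ \cite{mjy12} replaced projections by a bound on cumulative violation. For a fixed constraint and strongly convex losses, static regret and violation can both be logarithmic \cite{yi21}. Time-varying constraints are treated under Slater's condition in \cite{ny17} and without it in \cite{sv24,yll26}. For strongly convex losses, Sinha and Vaze \cite{sv24} obtain static regret $\mathcal{O}(\log T)$ with violation $\mathcal{O}(\sqrt{T\log T})$. They also obtain violation $\mathcal{O}(\log T)$ for strongly convex constraints when there is no loss to minimize. Sarkar and Sinha \cite{ss26} make regret and violation both logarithmic at the price of a dimension-dependent factor, which Sarkar and Chakrabartty \cite{sc26} reduce to $\mathcal{O}(d\log(1+d))$. All of these regret bounds are measured from the first round. Theorem~\ref{thm:lower} shows that logarithmic rates cannot in general be extended to all windows in a dimension-free way.

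\textbf{Online meta-learning with fairness.} Finn et al.\ \cite{finn19} introduced online meta-learning, and fairness constraints were added in \cite{zhao21}. The closest work to ours is \cite{zhao22,zhao24}, from which we take the problem and both performance measures. We compare with the bounds as stated there and do not use their proofs.

\textbf{Techniques that we borrow.} We use sleeping experts with staggered starting times \cite{fssw97,hs07}, quadratic surrogates built from one gradient \cite{wzz18}, and step sizes set by accumulated curvature \cite{bhr07}. The binary lifetimes and the transfer of weight from retired experts go back to \cite{wk97}; see also \cite{zyjz18}. A recovery stage that minimizes only the constraints appears in \cite{cast22}, and shrinking balls are standard in strongly convex optimization \cite{jn14}. It is classical that a constant learning rate costs only a constant factor on bounded nonnegative losses \cite{lw94}. What is new, to our knowledge, is a repeated recovery stage whose failure localizes the fair domain, the use of different multipliers for the meta-learner and its experts to separate $\log T$ from the multiplier, and the resulting tight rates.

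\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
We write $[T]=\{1,\dots,T\}$ and $[z]_+=\max\{z,0\}$. An interval is a set of consecutive rounds. Norms are Euclidean, $B(\bc,r)$ is the closed ball with center $\bc$ and radius $r$, and $\Pi_\cK$ is the projection onto a closed convex set $\cK$. For an integer $k\ge1$, $2^{\nu(k)}$ is the largest power of two that divides $k$.

\subsection{Fairness-Aware Online Meta-Learning}
Meta-parameters lie in a known closed ball $\cB\subset\mathbb{R}^d$. In round $t$ the learner chooses $\bt_t\in\cB$. A task then arrives with a support set $\cD_t^S$ and a validation set $\cD_t^V$. A base learner $\cG_t(\cdot)=\cG_t(\cdot,\cD_t^S)$ adapts $\bt_t$ to the task. The adapted model is evaluated by a loss $f_t$ and by fairness functions $g_1,\dots,g_m$, where $g_i\le0$ means that the $i$-th criterion is met. We abbreviate
\begin{equation}
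\label{eq:FC}
F_t(\bt)=f_t\big(\cG_t(\bt),\cD_t^V\big),\qquad
C_t(\bt)=\max_{i\in[m]}g_i\big(\cG_t(\bt),\cD_t^V\big),
\end{equation}
and write $\nabla C_t$ for the gradient of a term that attains the maximum. Our learner uses only $\nabla F_t(\bt_t)$, $C_t(\bt_t)$ and $\nabla C_t(\bt_t)$. The function $C_t$ varies with $t$ even when the $g_i$ do not depend on the data, because $\cG_t$ does.

\section{Methodology}
\label{sec:method}

\subsection{Settings and Problem Formulation}
The \emph{fair domain} $\Theta\subseteq\cB$ is a set of meta-parameters that meet the constraints of every round. It is unknown to the learner. For $\tau\in[T]$ define
\begin{equation}
\label{eq:measures}
\SAR(T,\tau)=\max_{|I|\le\tau}\ \max_{\bu\in\Theta}\sum_{t\in I}\big(F_t(\bt_t)-F_t(\bu)\big),
\qquad
\Vio(T,\tau)=\max_{|I|\le\tau}\sum_{t\in I}C_t(\bt_t),
\end{equation}
where $I$ ranges over intervals in $[T]$. In \cite{zhao24} the intervals have length exactly $\tau$ and each $g_i$ is summed separately, so upper bounds on \eqref{eq:measures} imply upper bounds on the quantities considered there. As in \cite{zhao24}, the violation is a signed sum.

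We describe the algorithm in units in which $F_t$ and $C_t$ are $1$-strongly convex with gradients of norm at most $1$. Section~\ref{sec:analysis} shows that this loses no generality and that $\cB$ then has radius at most $1$.

\subsection{Phases and Intervals}
The algorithm runs in \emph{phases} with radii $r=1,\frac12,\frac14,\dots$. A phase has a center $\bc\in\cB$, which in the first phase is the center of $\cB$. Its working domain, multiplier and repayment length are
\begin{equation}
\label{eq:phase}
\cK=\cB\cap B(\bc,r),\qquad \Lambda=144/r,\qquad N=144/r^2 .
\end{equation}
Each round is either a \emph{learning round} or a \emph{repayment round}. The rounds of a phase, of both kinds, are cut into consecutive \emph{blocks} of $r^{-2}$ rounds, numbered $k=1,2,\dots$. At the start of block $k$ we create an expert $E_k$ with parameter, accumulated curvature and weight
\begin{equation}
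\label{eq:birth}
\bx_k=\bc,\qquad S_k=3\Lambda/r^2,\qquad W_k=\frac1{k(k+1)} .
\end{equation}
There are two schedules, which parallel the dynamic and geometric intervals of \cite{zhao24}.
\begin{itemize}
\item \textbf{Dynamic intervals (DI).} Every expert lives until the phase ends.
\item \textbf{Geometric covering (GC).} Expert $E_k$ lives for $2^{\nu(k)}$ blocks. At the start of block $k'=k+2^{\nu(k)}$ it is removed, and its weight is added to that of the new expert $E_{k'}$, called its \emph{heir}.
\end{itemize}

\subsection{Learning Experts}
In a learning round the meta-learner plays the weighted mean of the live experts,
\begin{equation}
\label{eq:play}
\bt_t=\frac{\sum_kW_k\bx_k}{\sum_kW_k}.
\end{equation}
From the feedback it forms the surrogates
\begin{align*}
\hat F_t(\bx)&=\ip{\nabla F_t(\bt_t)}{\bx-\bt_t}+\tfrac12\|\bx-\bt_t\|^2,\\
\hat C_t(\bx)&=C_t(\bt_t)+\ip{\nabla C_t(\bt_t)}{\bx-\bt_t}+\tfrac12\|\bx-\bt_t\|^2,\\
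\ell_t(\bx)&=\hat F_t(\bx)+2\Lambda[\hat C_t(\bx)]_+ .
\end{align*}
With $\gamma=1/2304$, each live expert first has its weight updated by
\begin{equation}
\label{eq:weight}
W_k\leftarrow W_k\exp\Big(\gamma\big(\Lambda[C_t(\bt_t)]_+-\ell_t(\bx_k)\big)\Big).
\end{equation}
It then sets $\lambda_k=2\Lambda$ if $\hat C_t(\bx_k)>0$ and $\lambda_k=0$ otherwise, and performs, in this order,
\begin{equation}
\label{eq:expert}
S_k\leftarrow S_k+1+\lambda_k,\qquad
\bx_k\leftarrow\Pi_\cK\Big(\bx_k-\frac{\nabla\hat F_t(\bx_k)+\lambda_k\nabla\hat C_t(\bx_k)}{S_k}\Big).
\end{equation}
The experts pay $2\Lambda$ per unit of violation and the meta-learner pays only $\Lambda$. This gap allows $\gamma$ to be an absolute constant. The usual exp-concavity argument, applied to a common Lagrangian, would take $\gamma$ of order $1/\Lambda$ and multiply the $\log T$ term by $\Lambda$.

\subsection{The Algorithm: \sysname{}}
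Learning rounds add $[C_t(\bt_t)]_+$ to a debt $Q$. When $Q$ reaches $2$, the next $N$ rounds form a \emph{repayment}. It starts at $\bc$, ignores the losses, and follows
\begin{equation}
\label{eq:repay}
\bt_{t+1}=\Pi_\cK\Big(\bt_t-\frac{r^2}{12}\nabla C_t(\bt_t)\Big).
\end{equation}
Experts are created and removed on schedule during a repayment, but \eqref{eq:weight} and \eqref{eq:expert} are not applied. The repayment \emph{succeeds} if its $N$ values $C_t(\bt_t)$ sum to at most $-4$, and it \emph{fails} otherwise. Algorithm~\ref{alg:main} collects the steps. It is simply stopped after round $T$.

\begin{algorithm}[t]
\caption{\sysname{}}
\label{alg:main}
\begin{algorithmic}[1]
\State $\bc\leftarrow$ center of $\cB$, \ $r\leftarrow1$
\Loop \Comment{one phase}
  \State Set $\cK,\Lambda,N$ by \eqref{eq:phase}, discard all experts, and restart the DI or GC schedule
  \Repeat \Comment{one cycle}
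    \State $Q\leftarrow0$
    \While{$Q<2$} \Comment{one learning round}
      \State Play \eqref{eq:play} and update the live experts by \eqref{eq:weight} and \eqref{eq:expert}
      \State $Q\leftarrow Q+[C_t(\bt_t)]_+$
    \EndWhile
    \State Play $N$ rounds of \eqref{eq:repay}, starting from $\bc$
  \Until{this repayment fails}
  \State $\bc\leftarrow$ mean of the $N$ points played in the failed repayment, \ $r\leftarrow r/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{sec:analysis}

We use two assumptions. They concern the realized sequence, so the tasks may be chosen by an adaptive adversary.

\begin{assumption}[Fair domain]
\label{as:domain}
The set $\Theta\subseteq\cB$ is nonempty and closed, and $C_t(\bu)\le0$ for all $\bu\in\Theta$ and $t\in[T]$. Its diameter is denoted by $\Delta$, and $\Delta=0$ is allowed.
\end{assumption}

\begin{assumption}[Bounded gradients and strong convexity]
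\label{as:curv}
There are known constants $G,\mu>0$ such that, for all $t\in[T]$, $h\in\{F_t,C_t\}$ and $\bt,\bu\in\cB$,
\[
\|\nabla h(\bt)\|\le G,\qquad h(\bu)\ge h(\bt)+\ip{\nabla h(\bt)}{\bu-\bt}+\tfrac\mu2\|\bu-\bt\|^2 .
\]
\end{assumption}

Assumption~\ref{as:domain} makes explicit the inequality $g_i(\cG_t(\bt^*))\le0$ that the proof in \cite{zhao24} applies to its comparators $\bt^*\in\Theta$. Assumption~\ref{as:curv} follows from the Lipschitz, smoothness and strong convexity assumptions of \cite{zhao24} when the inner step size is small, a restriction of the kind imposed in Lemma~1 of that paper. We verify this in Lemma~\ref{lem:compose}.

By measuring lengths in units of $G/\mu$ and function values in units of $G^2/\mu$, we take $G=\mu=1$ throughout this section. Adding the inequalities of Assumption~\ref{as:curv} for $(\bt,\bu)$ and $(\bu,\bt)$ gives $\|\bu-\bt\|^2\le2\|\bu-\bt\|$. Hence $\cB$ has radius at most $1$ and $\Delta\le2$.

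\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:domain} and~\ref{as:curv} hold with $G=\mu=1$. Put $p=1$ for the DI schedule and $p=2$ for the GC schedule. There is an absolute constant $A$ such that, for all $1\le\tau\le T$ and with $\rho=\max\{\Delta/2,\tau^{-1/2}\}$, Algorithm~\ref{alg:main} satisfies
\begin{align}
\SAR(T,\tau)&\le A\Big(\min\{\tau,\ln 2T\}+\frac{\ln^p(2\rho^2\tau)}{\rho}\Big),\label{eq:mainR}\\
\Vio(T,\tau)&\le68\Big(3+\log_2\frac1\rho\Big).\label{eq:mainV}
\end{align}
In particular, for both schedules and every $\Theta$,
\[
\SAR(T,\tau)=\mathcal{O}\big(\sqrt\tau+\min\{\tau,\ln2T\}\big),\qquad \Vio(T,\tau)=\mathcal{O}(\ln 2\tau).
\]
\end{theorem}

The first lemma connects Assumption~\ref{as:curv} to one-step adaptation. It is essentially Theorem~1 of \cite{finn19}.

\begin{lemma}
\label{lem:compose}
Let $\cG(\bt)=\bt-\eta\nabla\mathcal{F}(\bt)$, where $\mathcal{F}$ is $\beta$-smooth with an $H$-Lipschitz Hessian on $\cB$. Let $h$ be $\mu_0$-strongly convex with $\|\nabla h\|\le L$ on a convex set containing $\cG(\cB)$. If $0\le\eta\le\min\{1/(2\beta),\mu_0/(8LH)\}$, then $h\circ\cG$ satisfies the inequalities of Assumption~\ref{as:curv} with $G=3L/2$ and $\mu=\mu_0/8$.
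\end{lemma}

\begin{proof}
The Jacobian $J=\mathrm{Id}-\eta\nabla^2\mathcal{F}(\bt)$ has norm at most $3/2$, which bounds the gradient. Moreover,
\[
\|\cG(\bu)-\cG(\bt)\|\ge\tfrac12\|\bu-\bt\|,\qquad
\|\cG(\bu)-\cG(\bt)-J(\bu-\bt)\|\le\tfrac{\eta H}2\|\bu-\bt\|^2 .
\]
Strong convexity of $h$ therefore gives
\[
h(\cG(\bu))\ge h(\cG(\bt))+\ip{\nabla h(\cG(\bt))}{J(\bu-\bt)}+\Big(\frac{\mu_0}8-\frac{\eta LH}2\Big)\|\bu-\bt\|^2,
\]
and the last coefficient is at least $\mu_0/16$.
\end{proof}

Here $\mathcal{F}$ may be the support-set Lagrangian of \cite{zhao24} with any given multipliers. The inequalities of Assumption~\ref{as:curv} pass to the maximum in \eqref{eq:FC}, so the lemma covers both $F_t$ and $C_t$. Smoothness plays no further role.

We next show that the working domain never loses a fair parameter.

\begin{lemma}
\label{lem:repay}
In every phase $\Theta\subseteq\cK$, and hence $r\ge\Delta/2$. Moreover, $\sum_{t\in J}C_t(\bt_t)\le30$ for every interval $J$ inside a repayment.
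\end{lemma}

\begin{proof}
In the first phase $\cK=\cB$. Suppose that $\Theta\subseteq\cK$ in some phase, and fix $\bu\in\Theta$. In a repayment round, Assumptions~\ref{as:domain} and~\ref{as:curv} and the nonexpansiveness of $\Pi_\cK$ give
\begin{equation}
\label{eq:ogd}
C_t(\bt_t)+\tfrac12\|\bt_t-\bu\|^2\le\ip{\nabla C_t(\bt_t)}{\bt_t-\bu}
\le\frac6{r^2}\big(\|\bt_t-\bu\|^2-\|\bt_t^+-\bu\|^2\big)+\frac{r^2}{24},
\end{equation}
where $\bt_t^+$ is the right side of \eqref{eq:repay}. The diameter of $\cK$ is at most $2r$, and $Nr^2/24=6$. Summing \eqref{eq:ogd} over $J$ thus gives the bound $24+6=30$.

A whole repayment starts at $\bc$, and $\|\bc-\bu\|\le r$, so the sum of \eqref{eq:ogd} over it is at most $6+6=12$. If it fails, then $\frac12\sum_t\|\bt_t-\bu\|^2\le16$. By convexity, the mean $\bc'\in\cB$ of its points satisfies
\[
\|\bc'-\bu\|^2\le\frac{32}N=\frac{2r^2}9\le\Big(\frac r2\Big)^2 .
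\]
This holds for every $\bu\in\Theta$, so the inclusion holds in the next phase.
\end{proof}

Since $F_t$ and $C_t$ are $1$-Lipschitz, Lemma~\ref{lem:repay} implies that in every phase
\begin{equation}
\label{eq:range}
F_t(\bx)-F_t(\bu)\le2r\quad\text{and}\quad C_t(\bx)\le2r\qquad(\bx\in\cK,\ \bu\in\Theta).
\end{equation}
Assumption~\ref{as:curv} also gives, in every learning round and for all $\bx\in\cB$,
\begin{equation}
\label{eq:minor}
\hat F_t(\bx)\le F_t(\bx)-F_t(\bt_t),\qquad \hat C_t(\bx)\le C_t(\bx).
\end{equation}

\begin{lemma}
\label{lem:vio}
For every interval $I$ inside one phase, $\sum_{t\in I}C_t(\bt_t)\le68$.
\end{lemma}

\begin{proof}
A cycle consists of a run of learning rounds and the repayment that follows it. By \eqref{eq:range}, the debt never exceeds $2+2r\le4$. A complete cycle with a successful repayment therefore contributes at most $4-4=0$. By Lemma~\ref{lem:repay}, any interval inside a cycle contributes at most $4+30=34$. Apart from the first and the last, every cycle that meets $I$ is contained in $I$. Each such cycle is also successful, since another cycle of the same phase follows it.
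\end{proof}

For the regret we treat first a single expert and then the meta-learner.

\begin{lemma}
\label{lem:expert}
Consider a phase with $r^2\tau\ge1$. Let $J$ consist of the first $n\le\tau$ learning rounds in the life of an expert, and let $\bx^{(t)}$ be its parameter at the start of round $t$. For every $\bu\in\Theta$,
\[
\sum_{t\in J}\big(\ell_t(\bx^{(t)})-\hat F_t(\bu)\big)\le16\Lambda\ln(2r^2\tau).
\]
\end{lemma}

\begin{proof}
Fix $t\in J$. Let $(\bx,S)$ and $(\bx^+,S^+)$ be the expert's state before and after \eqref{eq:expert}, and let $\lambda$ be its multiplier. Put $\omega=1+\lambda\le3\Lambda$ and $\bh=\nabla\hat F_t(\bx)+\lambda\nabla\hat C_t(\bx)$. Both surrogate gradients have norm at most $1+2r\le3$, so $\|\bh\|\le3\omega$.

The quadratic $\hat F_t+\lambda\hat C_t$ has Hessian $\omega\,\mathrm{Id}$. It equals $\ell_t(\bx)$ at $\bx$. It is at most $\hat F_t(\bu)$ at $\bu$, because $\hat C_t(\bu)\le C_t(\bu)\le0$. Using $S^+=S+\omega$ and $\bu\in\cK$, we obtain
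\begin{align*}
\ell_t(\bx)-\hat F_t(\bu)&\le\ip{\bh}{\bx-\bu}-\frac\omega2\|\bx-\bu\|^2\\
&\le\frac S2\|\bx-\bu\|^2-\frac{S^+}2\|\bx^+-\bu\|^2+\frac{9\omega^2}{2S^+}.
\end{align*}
Since $\omega/S^+\le\ln(S^+/S)$, the last term is at most $\frac{27}2\Lambda\ln(S^+/S)$. Initially $S=3\Lambda/r^2$ and $\|\bx-\bu\|\le r$, and $S$ grows by at most $3\Lambda n$ in total. The sum over $J$ telescopes to at most
\[
\tfrac32\Lambda+\tfrac{27}2\Lambda\ln(1+r^2n)\le16\Lambda\ln(2r^2\tau).\qedhere
\]
\end{proof}

The \emph{lineage} of $E_k$ consists of $E_k$, its heir, the heir of its heir, and so on. Under DI it is $E_k$ alone. From block $k$ to the end of the phase, exactly one member of the lineage is alive in each round.

\begin{lemma}
\label{lem:meta}
Let $J$ be the set of learning rounds in an interval that starts at the first round of block $k$ and lies inside one phase. Let $\bx^{(t)}$ be the parameter of the live member of the lineage of $E_k$ at the start of round $t$. Then
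\[
\sum_{t\in J}\big(\Lambda[C_t(\bt_t)]_+-\ell_t(\bx^{(t)})\big)\le\gamma^{-1}\ln\big(k(k+1)\big).
\]
\end{lemma}

\begin{proof}
We first show that \eqref{eq:weight} does not increase the total weight. Fix a learning round $t$, and let $\bx$ be the parameter of a live expert drawn with probability proportional to its weight. Then $\E\bx=\bt_t$, so
\[
\E\hat F_t(\bx)=\tfrac12\E\|\bx-\bt_t\|^2\ge0 .
\]
Since $\|\bx-\bt_t\|\le2$, we have $|\hat F_t(\bx)|\le2\|\bx-\bt_t\|$, and hence $\E\hat F_t(\bx)^2\le8\,\E\hat F_t(\bx)$.

Put $Z=\Lambda[\hat C_t(\bx)]_+$, so that $\ell_t(\bx)=\hat F_t(\bx)+2Z$. By \eqref{eq:range} and \eqref{eq:minor}, $0\le Z\le2r\Lambda=288$. Therefore
\[
\gamma\,\E\ell_t(\bx)^2\le\gamma\,\E\big[2\hat F_t(\bx)^2+8Z^2\big]
\le\gamma\big(16\,\E\hat F_t(\bx)+2304\,\E Z\big)\le\E\hat F_t(\bx)+\E Z .
\]
We have $\ell_t\ge\hat F_t\ge-\frac12$, and $e^{-y}\le1-y+y^2$ for $y\ge-1$. It follows that
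\[
\E e^{-\gamma\ell_t(\bx)}\le1-\gamma\,\E\big[\hat F_t(\bx)+2Z\big]+\gamma\,\E\big[\hat F_t(\bx)+Z\big]
=1-\gamma\,\E Z\le e^{-\gamma\Lambda[C_t(\bt_t)]_+}.
\]
The last step uses Jensen's inequality for the convex function $[\hat C_t]_+$ and the identity $\hat C_t(\bt_t)=C_t(\bt_t)$. Thus \eqref{eq:weight} does not increase the total weight.

Inheritance preserves the total weight, and new experts add at most $\sum_{l\ge1}\frac1{l(l+1)}=1$ during a phase. So no weight ever exceeds $1$. On the other hand, at the end of the interval the live member of the lineage has weight at least
\[
\frac1{k(k+1)}\exp\Big(\gamma\sum_{t\in J}\big(\Lambda[C_t(\bt_t)]_+-\ell_t(\bx^{(t)})\big)\Big).
\]
Taking logarithms proves the claim.
\end{proof}

The next lemma shows that the learning rounds pay for the repayments.

\begin{lemma}
\label{lem:phase}
There is an absolute constant $A'$ with the following property. If $I$ is an interval of at most $\tau$ rounds inside a phase with $r^2\tau\ge1$, then for every $\bu\in\Theta$,
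\[
\sum_{t\in I}\big(F_t(\bt_t)-F_t(\bu)\big)\le2\gamma^{-1}\ln2T+\frac{A'\ln^p(2r^2\tau)}{r}.
\]
The first term can be dropped if $I$ starts at the first round of the phase.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, the rounds of $I$ before the first block that starts in $I$ cost at most $2r\cdot r^{-2}=2/r$. If no block starts in $I$, the same bound covers all of $I$ and we are done. Otherwise let $k\le T$ be the first such block, let $I'$ be the part of $I$ from block $k$ onward, and let $J$ be the set of learning rounds in $I'$.

Let $q$ be the number of members of the lineage of $E_k$ that are alive at some round of $I'$. Under DI, $q=1$. Under GC, $\nu$ increases strictly along a lineage, so the first $q-1$ members live for at least $2^{q-1}-1$ blocks in total, all inside $I'$. Hence
\[
q\le1+\log_2(1+r^2\tau)\le3\ln(2r^2\tau).
\]
Each of the $q$ members is created within $I'$, so Lemma~\ref{lem:expert} applies to each of them. Add these $q$ bounds to that of Lemma~\ref{lem:meta}, and use $F_t(\bt_t)-F_t(\bu)\le-\hat F_t(\bu)$ from \eqref{eq:minor}. This gives
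\begin{equation}
\label{eq:learn}
\sum_{t\in J}\big(F_t(\bt_t)-F_t(\bu)\big)\le\gamma^{-1}\ln\big(k(k+1)\big)+16q\Lambda\ln(2r^2\tau)-\Lambda\sum_{t\in J}[C_t(\bt_t)]_+ .
\end{equation}

Suppose that $I'$ meets $s$ repayments. Between two consecutive ones, the debt rises from $0$ to at least $2$ on rounds of $J$. Thus $\sum_{t\in J}[C_t(\bt_t)]_+\ge2(s-1)$. By \eqref{eq:range}, the rounds of any one repayment contribute at most $2rN=2\Lambda$ to the regret on $I'$. The repayment rounds and the last term of \eqref{eq:learn} therefore sum to at most $2\Lambda s-2\Lambda(s-1)=2\Lambda$. Altogether,
\[
\sum_{t\in I}\big(F_t(\bt_t)-F_t(\bu)\big)\le\gamma^{-1}\ln\big(k(k+1)\big)+16q\Lambda\ln(2r^2\tau)+2\Lambda+\frac2r .
\]
The claim follows from $\Lambda=144/r$, $\ln(2r^2\tau)\ge\ln2$ and $k(k+1)\le(2T)^2$. If $I$ starts with the phase, then $k=1$, and the constant $\gamma^{-1}\ln2$ is absorbed into the term with $A'$.
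\end{proof}

We can now sum over phases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an interval $I$ with $|I|\le\tau$ and a comparator $\bu\in\Theta$. Split $I$ at the phase boundaries.

\emph{Violation.} Every phase that meets $I$, except possibly the first and the last, lies inside $I$ and contains a complete repayment. Its radius therefore satisfies $144/r^2\le\tau$. By Lemma~\ref{lem:repay} it also satisfies $r\ge\Delta/2$, so $r\ge\rho$. There are at most $1+\log_2(1/\rho)$ such radii. Lemma~\ref{lem:vio} now gives \eqref{eq:mainV}.

\emph{Regret.} Since $r\ge\Delta/2$ always holds, a phase with $r<\rho$ can occur only if $\rho=\tau^{-1/2}$. By \eqref{eq:range}, all such phases together then contribute at most $2\rho\tau=2/\rho$.

Lemma~\ref{lem:phase} applies to every phase with $r\ge\rho$. Its term $2\gamma^{-1}\ln2T$ is incurred at most once, because every piece of $I$ after the first starts with its phase. For each integer $l\ge0$, at most one phase has $2^l\rho\le r<2^{l+1}\rho$, and for that phase
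\[
\frac{\ln^p(2r^2\tau)}r\le\frac{\big(\ln(2\rho^2\tau)+(l+1)\ln4\big)^p}{2^l\rho}
\le\frac{(2l+3)^p}{2^l}\cdot\frac{\ln^p(2\rho^2\tau)}\rho .
\]
Here we used $\rho^2\tau\ge1$. The series $\sum_l(2l+3)^p2^{-l}$ converges, so the regret on $I$ is $\mathcal{O}(\ln2T+\rho^{-1}\ln^p(2\rho^2\tau))$. It is also at most $2\tau$ by \eqref{eq:range}. These two bounds together give \eqref{eq:mainR}.

For the final claim put $y=\rho\sqrt\tau\ge1$. Then $\rho^{-1}\ln^p(2\rho^2\tau)=\sqrt\tau\,\ln^p(2y^2)/y=\mathcal{O}(\sqrt\tau)$, and $1/\rho\le\sqrt\tau$.
\end{proof}

\begin{table}[t]
\centering
\small
\caption{Orders of the upper bounds for strongly convex losses. The methods marked $\dagger$ need only convex constraints and bound the sum of the positive parts of the constraint values.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Algorithm & Windows & Loss regret & Violation\\
\midrule
Leading history \cite{hs07,zyjz18} & all & $\log T$ & ($\Theta$ must be known)\\
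Sinha and Vaze \cite{sv24}$^\dagger$ & $[1,T]$ & $\log T$ & $\sqrt{T\log T}$\\
Sarkar and Chakrabartty \cite{sc26}$^\dagger$ & $[1,T]$ & $d\log(1+d)\log T$ & $d\log(1+d)\log T$\\
FairSAOML \cite{zhao24} & all & $\sqrt{\tau\log T}$ & $(\tau T\log T)^{1/4}$\\
\midrule
\sysname{}, DI or GC, any $\Theta$ & all & $\sqrt\tau+\min\{\tau,\log T\}$ & $\log2\tau$\\
\sysname{}, DI, $\Delta=\Omega(1)$ & all & $\log T$ & $1$\\
\sysname{}, GC, $\Delta=\Omega(1)$ & all & $\log T+\log^2\tau$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Discussion for Upper Bounds.} Table~\ref{tab:compare} compares Theorem~\ref{thm:main} with earlier results. Because $\min\{\tau,\log T\}\le\sqrt{\tau\log T}$, our regret is never of larger order than that of \cite{zhao24}. It is of strictly smaller order whenever $\tau/\log T\to\infty$, for every fair domain. The violation no longer depends on $T$. When $\Delta=\Omega(1)$, the DI schedule matches the regret available to a learner that knows $\Theta$, with only a constant violation on any window.

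\textbf{Complexity.} Each round uses one value of $C_t$ and one gradient each of $F_t$ and $C_t$. The projection of a point onto $\cK$, an intersection of two balls, lies in a plane through that point and the two centers, so it takes $\mathcal{O}(d)$ operations. DI keeps at most $t$ experts in round $t$. Under GC, $E_l$ is alive in block $k$ exactly when $l\le k<l+2^{\nu(l)}$, which holds for at most one $l$ for each value of $\nu(l)$. GC therefore keeps at most $1+\log_2t$ experts and needs $\mathcal{O}(d\log 2t)$ further operations in round $t$.

\section{Lower Bounds}
\label{sec:lower}

Let $\cB$ be the unit ball of $\mathbb{R}^{2T+1}$, let $m=1$, and let every $\cG_t$ be the identity. Let $\mathcal{P}_\delta$ be the class of fixed sequences of quadratic functions $(F_t,C_t)_{t\in[T]}$ that satisfy Assumption~\ref{as:curv} with $G=5$ and $\mu=2$, and for which
\[
\Theta=\{\bt\in\cB:C_t(\bt)\le0\text{ for all }t\in[T]\}
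\]
is nonempty and has diameter at least $2\delta$. Passing to the units of Theorem~\ref{thm:main} changes only absolute constants. The learner may be randomized, may know $T$, $\tau$ and $\delta$, and may see both functions in full after each round. Write $R(\tau)$ and $V(\tau)$ for the suprema over $\mathcal{P}_\delta$ of its expected $\SAR(T,\tau)$ and its expected $\Vio(T,\tau)$.

\begin{theorem}
\label{thm:lower}
Let $36\le\tau\le T$, $0\le\delta\le1/6$ and $\rho=\max\{\delta,\tau^{-1/2}\}$. Every learner satisfies the following.
\begin{enumerate}
\item[(a)] $V(\tau)\ge\frac18\ln\frac1{4\rho}$.
\item[(b)] If $V(T)\le\frac{T}{100\tau}$, then $R(\tau)\ge\frac{\ln(1+\rho^2\tau)}{96\rho}$.
\item[(c)] If $R(T)<\frac18T^{3/4}$, then $R(\tau)\ge\frac14\min\{\tau,\lfloor\frac14\log_2T\rfloor\}$.
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:mainV} whatever the regret. Parts (b) and (c) match the two terms of \eqref{eq:mainR} for the DI schedule. For large $T$, \sysname{} itself meets both of their hypotheses when $\tau$ is at most a small constant times $T/\log T$. The proofs of (a) and (b) reveal a hidden point along new orthogonal coordinates, in the manner of \cite{ny83}. Part (c) does not involve the constraints. It is a trade-off of a familiar kind (compare \cite{kp11}), included for completeness.

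\begin{proof}
Note that $\rho\le1/6$. We first build one \emph{environment} of $n$ rounds, indexed by $j=0,\dots,n-1$, with real parameters $n_0\ge1$ and $0\le\kappa\le1/6$. Take orthonormal vectors $\be,\be_0,\dots,\be_{n-1}$ and independent uniform signs $\sigma_j$. Put
\[
\alpha_j=\frac1{4(n_0+j)},\qquad \bc_j=\kappa\be+\sum_{l<j}\alpha_l\sigma_l\be_l,\qquad \bu=\bc_n .
\]
Comparing sums with integrals gives
\begin{equation}
\label{eq:tail}
\|\bu-\bc_j\|^2=\sum_{l=j}^{n-1}\alpha_l^2\le\frac{\alpha_j}2,\qquad
\|\bc_j\|^2\le\kappa^2+\frac1{8n_0},\qquad
\sum_{j=0}^{n-1}\alpha_j\ge\frac14\ln\Big(1+\frac n{n_0}\Big).
\end{equation}
In round $j$ of the environment the functions are
\begin{align*}
F^j(\bt)&=\|\bt-\bc_j\|^2-\ip{\be}{\bt},\\
C^j(\bt)&=\|\bt-\bc_j\|^2-\|\bu-\bc_j\|^2+\alpha_j-\sigma_j\ip{\be_j}{\bt}+3\kappa\big(\ip{\be}{\bt}-\kappa\big).
\end{align*}
Both are $2$-strongly convex. Since $\|\bc_j\|\le1/2$, their gradients have norm at most $5$ on $\cB$. Also $\bu\in\cB$ and $C^j(\bu)=0$.

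The number $\|\bu-\bc_j\|^2$ does not depend on the signs, so the rounds before $j$ reveal nothing about $\sigma_j$. The point $\bt^j$ played in round $j$ therefore satisfies
\begin{equation}
\label{eq:indep}
\E\big[\sigma_j\ip{\be_j}{\bt^j}\big]=0 .
\end{equation}
Rounds not assigned to an environment are filled with $F_t(\bt)=\|\bt\|^2$ and $C_t(\bt)=\|\bt\|^2-1$.

\emph{Part (a).} Use one environment with $\kappa=0$, $n_0=1$ and $n=\lfloor1/(16\rho^2)\rfloor$, so that $2\le n\le\tau$. Replace each $C^j$ by $C^j-\rho^2$. The two points $\bu\pm\rho\be$ lie in $\cB$ and satisfy all constraints, so every realization belongs to $\mathcal{P}_\delta$. We have $\rho^2\le1/(16n)\le\alpha_j/4$. By \eqref{eq:tail} and \eqref{eq:indep},
\[
V(\tau)\ge\sum_{j<n}\E\big[C^j(\bt^j)-\rho^2\big]\ge\sum_{j<n}\frac{\alpha_j}4\ge\frac{\ln(1+n)}{16}\ge\frac18\ln\frac1{4\rho}.
\]

\emph{Part (b).} Use $M=\lfloor T/\tau\rfloor$ consecutive independent environments with $\kappa=\rho$, $n_0=\rho^{-2}$ and $n=\tau$, placed in mutually orthogonal subspaces. They occupy $M(\tau+1)\le2T$ dimensions, so some unit vector $\be_*$ is orthogonal to all of them.

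We check that no environment excludes the hidden point of another. Fix an environment, and let $\bu'$ be any vector orthogonal to its subspace with $\|\bu'\|=\|\bu\|$. Since $\|\bu-\bc_j\|^2=\|\bu\|^2-\|\bc_j\|^2$,
\[
C^j(\bu')=2\|\bc_j\|^2+\alpha_j-3\rho^2\le\tfrac94\rho^2+\tfrac14\rho^2-3\rho^2<0 .
\]
All $M$ hidden points have the same norm, so they all lie in $\Theta$, and so do $\pm\|\bu\|\be_*$. As $\|\bu\|\ge\rho$, every realization belongs to $\mathcal{P}_\delta$.

For every $\bt$, the bounds \eqref{eq:tail} and $3\rho\le1/2$ give
\begin{align*}
C^j(\bt)+3\rho\big(F^j(\bt)-F^j(\bu)\big)
&=(1+3\rho)\big(\|\bt-\bc_j\|^2-\|\bu-\bc_j\|^2\big)+\alpha_j-\sigma_j\ip{\be_j}{\bt}\\
&\ge\frac{\alpha_j}4-\sigma_j\ip{\be_j}{\bt}.
\end{align*}
Apply this at the points played, sum over all rounds of all environments, and take expectations. The constraint values sum to at most $\Vio(T,T)$, and the loss differences within each environment sum to at most $\SAR(T,\tau)$. By \eqref{eq:tail} and \eqref{eq:indep},
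\[
V(T)+3\rho M\,R(\tau)\ge\frac M{16}\ln(1+\rho^2\tau).
\]
Since $M\ge T/(2\tau)$ and $\rho^2\tau\ge1$, the hypothesis gives $V(T)\le M/50\le\frac M{32}\ln(1+\rho^2\tau)$. The claim follows.

\emph{Part (c).} Let $C_t(\bt)=\|\bt\|^2-1$, so that $\Theta=\cB$. Let $F_t(\bt)=\|\bt-\sigma_t\be\|^2$ for a unit vector $\be$ and signs $\sigma_t$. Replace each $\bt_t$ by its mean over the learner's internal randomness. By Jensen's inequality, the resulting deterministic learner has $\SAR(T,\tau')\le R(\tau')$ for every $\tau'$ and every sign sequence.

Put $n=\min\{\tau,\lfloor\frac14\log_2T\rfloor\}\ge1$ and suppose that $R(\tau)<n/4$. On any interval of $n$ rounds whose signs are all $+1$, comparison with $\be$ gives $\sum_t\|\bt_t-\be\|^2\le n/4$. Since $\|\bt\|^2+\|\bt-\be\|^2\ge1/2$, this forces $\sum_t\|\bt_t\|^2\ge n/4$ on that interval. Now draw the signs independently and uniformly. Each of $\lfloor T/n\rfloor$ disjoint intervals of length $n$ has all signs $+1$ with probability $2^{-n}\ge T^{-1/4}$. Hence
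\[
R(T)\ge\E\sum_{t=1}^T\big(F_t(\bt_t)-F_t(\mathbf{0})\big)=\E\sum_{t=1}^T\|\bt_t\|^2
\ge\Big\lfloor\frac Tn\Big\rfloor T^{-1/4}\,\frac n4\ge\frac{T^{3/4}}8,
\]
which contradicts the hypothesis.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For strongly convex losses and fairness constraints, the cost of being fair on every window is governed by the diameter of the fair domain. \sysname{} adapts to this diameter and improves both bounds of \cite{zhao24}. Its violation is optimal up to a constant factor, and under the DI schedule so is its regret for windows of length up to order $T/\log T$.

Several questions remain open. The lower bounds use high dimension, so bounds that depend on $d$ could be smaller. The GC schedule loses a factor $\log(2\rho^2\tau)$ in one regret term. As in \cite{zhao24}, we assume strongly convex constraints and measure signed violation, so slack in one task can offset excess in another task of the same window. Finally, the constants have not been optimized, and we have not evaluated the algorithm empirically.

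\end{document}
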